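\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=0.85in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Capa}{{\rm Cap}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title{Optimal estimation of the mean of a long-memory L\'evy-driven moving average observed at infinite-mean renewal times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A L\'evy-driven moving average with finite variance and memory parameter $d$ is observed at recorded renewal times, whose gaps have infinite mean and a regularly varying tail of index $\alpha$. Suppose that the L\'evy process has a Gaussian component. For $1-2d<\alpha\le1$ we prove that a linear estimator of the mean, with weights depending only on the times and on $d$, is asymptotically minimax among all estimators, whatever the jumps and the kernel. The rescaled conditional minimax risk converges in law to a multiple of the reciprocal Riesz capacity of the range of a stable subordinator. For $\alpha=1-2d$, with non-summable sampled covariances and under a spectral condition, the sample mean itself is asymptotically minimax. Examples show that linear estimators can fail to be optimal if the gaps have finite mean, if the sampled covariances are summable, or if there is no Gaussian component.
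\end{abstract}

\section{Introduction}\label{sec:intro}

Long interruptions are a feature of many astronomical, environmental and medical records. A convenient model for such data is a stationary process in continuous time which is read only at the epochs of a renewal process. The fluctuations of the sample mean in this model are now well understood. This paper asks how accurately the mean can be estimated, and by which estimator.

We work with the moving average
\begin{equation}\label{model}
X_t=\int_{-\infty}^t a(t-s)\,dL_s,
\end{equation}
where $L$ is a centered two-sided L\'evy process with Gaussian variance $\sigma^2$ and L\'evy measure $\Pi$, normalized by $\Var(L_1)=\sigma^2+\int x^2\Pi(dx)=1$. The kernel vanishes on $(-\infty,0)$ and satisfies
\begin{equation}\label{kernel}
a\in L^2(\R),\qquad a(t)\sim c(d)(1+t)^{d-1}\quad\text{as }t\to\infty,\qquad c(d)\ne0,\quad 0<d<1/2 .
\end{equation}
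We put $r=1-2d$. The covariance $\gamma(t)=\int e^{i\xi t}f(\xi)\,d\xi$ of $X$ has spectral density $f=|\widehat a|^2/(2\pi)$, and by Lemma 3 of \citet{OP26},
\begin{equation}\label{cov}
\gamma(t)\sim c_\gamma t^{-r},\qquad c_\gamma=c^2(d)\,\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)} .
\end{equation}
The data are the pairs $(T_k,Y_k)$, $k\le n$, with
$$
Y_k=\mu+X_{T_k},\qquad T_k=\Delta_1+\dots+\Delta_k ,
$$
where $\mu$ is unknown and the gaps $\Delta_i>0$ are iid and independent of $L$. Write $T=(T_1,\dots,T_n)$ and $\Sigma_n=(\gamma(T_i-T_j))_{i,j\le n}$. This matrix is invertible, since translates of $a$ are linearly independent. For the realized times, the variance of the best linear unbiased estimator (BLUE) and the minimax risk are
\begin{equation}\label{risks}
v_n=\min_{w:\ \sum w_i=1}w'\Sigma_nw,\qquad
\mathcal R_n=\inf_{\widetilde\mu}\,\sup_{\mu\in\R}\,\E_\mu\big[(\widetilde\mu-\mu)^2\,\big|\,T\big].
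\end{equation}
The infimum is over all estimators, including those that use the kernel and the law of $L$. Clearly $\mathcal R_n\le v_n\le\Var(\bar Y_n\mid T)$, where $\bar Y_n$ is the sample mean.

For equally spaced observations both inequalities have been studied in depth. \citet{Ad74} found the asymptotics of $v_n$ under conditions on the spectral density. The efficiency of the sample mean relative to the BLUE is then above $0.98$ for every $0<d<1/2$ \citep{ST88}, and weights depending only on $d$ recover the rest \citep{Da95}. The first inequality is usually strict, even asymptotically. For iid data the optimality of the sample mean characterizes the normal law \citep{KLR65}, and for long-memory linear processes the information about $\mu$ is multiplied by the standardized Fisher information of the innovations \citep{HTSC99}.

For renewal sampling we use the two assumptions of \citet{OP26}.
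\begin{enumerate}
\item[(A1)] $\E(\Delta_1)<\infty$. In this case we set $\alpha=1$.
\item[(A2)] $\E(\Delta_1)=\infty$ and $P(\Delta_1>x)=x^{-\alpha}\ell(x)$ for $x\geq 1$, with $0<\alpha\le1$ and $\ell$ slowly varying.
\end{enumerate}
\citet{PV10} observed that gaps with infinite mean shorten the memory. Limit theorems for $\bar Y_n$ were proved by \citet{BC19} under short memory and by \citet{PRV21} for Gaussian processes under (A1). The closest work to ours is \citet{OP24,OP26}. These papers treat discrete-time linear processes and the model \eqref{model}, respectively. They show that the limit law of $\bar Y_n$ is a normal variance mixture if $r<\alpha<1$ and is normal otherwise. They do not consider optimality, and we know of no earlier result on the asymptotics of $v_n$ or $\mathcal R_n$ under (A2).

We show that infinite-mean sampling reverses the classical picture. Assume (A2), $\alpha>r$ and $\sigma>0$. Then $\mathcal R_n/v_n\to1$ for every kernel satisfying \eqref{kernel} and every L\'evy measure with a second moment, so nonlinear estimators gain nothing. The choice of linear weights, on the other hand, can matter a great deal. The optimal risk is governed by the Riesz capacity of the range of a stable subordinator, and for $\alpha<1$ the limiting efficiency of $\bar Y_n$ is random and can be arbitrarily small. On the boundary $\alpha=r$ the sample mean is fully efficient, provided that the sampled covariances are not summable and that $f$ satisfies condition (S) below. For the kernel $(1+t)^{d-1}$ and a skewed driver with $\sigma>0$ and four moments we obtain an equivalence: linear estimation is asymptotically optimal if and only if $\E(\Delta_1)=\infty$ and the sampled series has non-summable covariances.

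There are two steps in the proof. Section~\ref{sec:fisher} gives a dimension-free inequality for the Fisher information of a vector of L\'evy integrals, which leads to a Lindeberg-type condition for the optimality of the BLUE. To check this condition we must identify the BLUE asymptotically, although \eqref{kernel} gives no pointwise lower bound on $f$ and the weights may have any sign. The main results are in Section~\ref{sec:main}. The boundary case, the counterexamples and the lemmas are treated in Section~\ref{sec:tech}. The letters $c,C$ denote positive constants which may change from line to line, and $|E|$ is the Lebesgue measure of $E$.

\section{Fisher information of a sequence of L\'evy-driven vectors}\label{sec:fisher}

Let $u=(u_1,\dots,u_n)$ be orthonormal in $L^2(\R)$, let $\be\in\R^n$ be a unit vector, and put
$$
Z=\int u(s)\,dL_s,\qquad \psi=\be\cdot u .
$$
If $\sigma>0$, then $Z$ has a smooth positive density $p$. The score and the Fisher information for a shift in the direction $\be$ are $\rho=-\be\cdot\nabla p/p$ and $J=\E\rho^2(Z)$. For Brownian motion, $\rho(Z)=\be\cdot Z$ and $J=1$.

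Convergence of the Fisher information in the central limit theorem is known for real sums of iid variables; see \citet{JB04} and \citet{ABBN04}. Here the dimension grows, and $Z$ as a whole need not be close to Gaussian.

\begin{prop}\label{prop:fisher}
If $\sigma>0$, then
\begin{equation}\label{fisherineq}
J-1=\E\big(\rho(Z)-\be\cdot Z\big)^2\le\frac5{\sigma^2}\iint\psi^2(s)\,x^2\min\Big(1,\frac{x^2|u(s)|^2}{\sigma^2}\Big)\,\Pi(dx)\,ds .
\end{equation}
Suppose that $u$ and $\be$ depend on $n$ and that $\psi=\psi_n$ satisfies, for every $K>0$,
\begin{equation}\label{lindeberg}
\sup_{|E|\le Kn}\int_E\psi_n^2(s)\,ds\to0 .
\end{equation}
Then $J\to1$ and, for every $\theta\in\R$,
\begin{equation}\label{lan0}
\log\frac{p(Z-\theta\be)}{p(Z)}-\theta\,\be\cdot Z+\frac{\theta^2}2\overset{L^1}{\longrightarrow}0 .
\end{equation}
\end{prop}

Proposition 1 of \citet{OP26} states that $\int\psi_n\,dL$ is asymptotically standard normal if $\|\psi_n\|_2\to1$ and $\int_{|\psi_n|>\eta}\psi_n^2\to0$ for every $\eta>0$. It does not require $\sigma>0$. For $\|\psi_n\|_2=1$ we have $|\{|\psi_n|>\eta\}|\le\eta^{-2}$, so its hypothesis follows from \eqref{lindeberg} with $K$ in place of $Kn$.

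\begin{proof}
Write $Z=\sigma G+\iint xu(s)\,\widetilde M(ds,dx)$, where $G$ is standard normal in $\R^n$ and $\widetilde M$ is the compensated jump measure, independent of $G$. Double integrals without a specified measure are taken with respect to $ds\,\Pi(dx)$. Differentiating the Gaussian convolution gives
$$
\rho(Z)=\E(\be\cdot G/\sigma\mid Z).
$$
Hence $\E(\rho(Z)\,\be\cdot Z)=1$, which proves the equality in \eqref{fisherineq}.

Put $\mathcal W(y)=\exp(y\cdot G-|y|^2/2)$. Let $A$ be a subset of $A_0=\{(s,x):|x||u(s)|\le\sigma\}$ of finite measure. The two random variables
$$
\iint_A\psi(s)x\,\widetilde M(ds,dx)\qquad\text{and}\qquad\iint_A\psi(s)x\,\big[\mathcal W(xu(s)/\sigma)-1\big]
$$
have the same conditional expectation given $Z$. Indeed, multiply either of them by $e^{i\xi\cdot Z}$ and take expectations. By the Mecke formula for the first and a Gaussian change of variables for the second, the result is $\E(e^{i\xi\cdot Z})\iint_A\psi x\,(e^{ix\xi\cdot u}-1)$.

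Since $\int\psi u\,ds=\be$, we have $\sigma^2\be+\iint_A\psi x^2u=\be-y$ with $y=\iint_{A^c}\psi x^2u$. Conditioning the identity $\be\cdot Z=\sigma\be\cdot G+\iint\psi x\,d\widetilde M$ on $Z$ therefore gives
$$
\be\cdot Z-\rho(Z)=\E\Big(-\frac{y\cdot G}\sigma+\iint_{A^c}\psi x\,d\widetilde M+\Xi\ \Big|\ Z\Big),
$$
where
$$
\Xi=\iint_A\psi x\,\Big[\mathcal W(xu/\sigma)-1-\frac{xu\cdot G}\sigma\Big].
$$
Orthonormality gives $\iint x^2(\xi\cdot u)^2\le|\xi|^2$ for all $\xi\in\R^n$. By Cauchy--Schwarz, $|y|^2\le\epsilon_1:=\iint_{A^c}\psi^2x^2$. So the sum of the first two terms has $L^2$ norm at most $2\sqrt{\epsilon_1}/\sigma$.

With $t=xx'u(s)\cdot u(s')/\sigma^2$,
$$
\E\,\Xi^2=\iint_A\iint_A\psi(s)x\,\psi(s')x'\,(e^t-1-t).
$$
On $A\times A$ we have $|t|\le1$, so $0\le e^t-1-t\le t^2$. Using $2|\psi(s)x\psi(s')x'|\le\psi^2(s)x^2+\psi^2(s')x'^2$ and integrating first in $(s',x')$, we get
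$$
\E\,\Xi^2\le\frac{\epsilon_2}{\sigma^2},\qquad\epsilon_2:=\iint_A\psi^2x^2\,\frac{x^2|u|^2}{\sigma^2}.
$$
As $(2\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2\le5(\epsilon_1+\epsilon_2)$, letting $A\uparrow A_0$ proves \eqref{fisherineq}.

Because $\int|u|^2=n$, the set $\{|u|^2>\eta\}$ has measure at most $n/\eta$. The integral in \eqref{fisherineq} is thus at most
$$
\sup_{|E|\le n/\eta}\int_E\psi_n^2+\int x^2\min(1,\eta x^2/\sigma^2)\,\Pi(dx).
$$
Letting $n\to\infty$ and then $\eta\to0$ gives $J\to1$. Finally, with $\delta(z)=\rho(z)-\be\cdot z$, the left-hand side of \eqref{lan0} equals $\int_0^\theta\delta(Z-t\be)\,dt$, and
$$
\E|\delta(Z-t\be)|=\E\big[|\delta(Z)|\,\mathcal W(-t\be/\sigma)\big]\le e^{t^2/(2\sigma^2)}\sqrt{J-1}.
$$
This proves \eqref{lan0}.
\end{proof}

\section{Optimal estimation of the mean of the sampled process}\label{sec:main}

Let $\Phi(\lambda)=-\log\E e^{-\lambda\Delta_1}$ and define $b_n$ by $\Phi(1/b_n)=1/n$. Under (A1) or (A2), $\Phi$ is regularly varying at $0$ with index $\alpha$ \citep[Corollary 8.1.7]{BGT87}. Hence $b_n$ is regularly varying with index $1/\alpha$, $b_n/n\to\E(\Delta_1)\in(0,\infty]$, and
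\begin{equation}\label{fclt}
\frac{T_{[nt]}}{b_n}\overset{D[0,1]}{\longrightarrow}B_t,\qquad\text{where }\E e^{-\lambda B_t}=e^{-t\lambda^\alpha}.
\end{equation}
Thus $B$ is a stable subordinator if $\alpha<1$, and $B_t=t$ if $\alpha=1$. Let $\mathcal K$ be the closure of $B([0,1])$ and let $m$ be the image under $B$ of Lebesgue measure on $[0,1]$. Put
$$
V_n=\sum_{k=1}^nb_k^{-r}.
$$
By Lemma~\ref{lem:renewal} below, $(Y_k)$ has non-summable covariances exactly when $V_n\to\infty$.

The Riesz potential of a measure $\lambda$ is $x\mapsto\int|x-y|^{-r}\lambda(dy)$. Its energy, and the capacity of a compact set $F$, are
$$
\En(\lambda)=\iint|x-y|^{-r}\lambda(dx)\lambda(dy),\qquad\frac1{\Capa(F)}=\inf\{\En(\lambda):\lambda\text{ a probability measure on }F\}.
$$
We use the following facts from \citet[Chapters I and II]{La72}. The energy is a positive definite form. Capacity is increasing, subadditive, and continuous along decreasing sequences of compact sets. If $\Capa(F)>0$, the infimum is attained by a unique \emph{equilibrium measure}. Its potential is at most $1/\Capa(F)$ everywhere, with equality on $F$ outside a set of zero capacity. Integrating against this measure gives two consequences.
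\begin{enumerate}
\item[(P1)] A signed measure on $F$ with bounded density and total mass one has energy at least $1/\Capa(F)$.
\item[(P2)] A positive measure whose potential is at least one on $F$ has mass at least $\Capa(F)$.
\end{enumerate}
Up to a constant, $\En(m)$ is the random variance $Z(\alpha,d)$ of \citet{OP24,OP26}.

Let $\bar a(t)=(1+t)^{d-1}\one_{\{t\ge0\}}$, and let $\bar\gamma,\bar f,\bar\Sigma_n,\bar v_n$ correspond to this kernel. Our estimator is the BLUE computed as if the kernel were $\bar a$:
\begin{equation}\label{estimator}
\widehat\mu_n=\sum_{i=1}^n\widehat w_iY_i,\qquad\widehat w=\frac{\bar\Sigma_n^{-1}\one}{\one'\bar\Sigma_n^{-1}\one}.
\end{equation}
Its weights depend only on $T$ and $d$. On the boundary $\alpha=r$, and only there, we need the following condition, which $\bar a$ satisfies.
\begin{enumerate}
\item[(S)] $|\xi|^{2d}f(\xi)$ has a limit as $\xi\to0$, and $f(\xi)\ge c(1+|\xi|)^{-p}$ for some $c,p>0$.
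\end{enumerate}

\begin{thm}\label{thm:main}
Assume \eqref{kernel} and either {\rm(A1)} or {\rm(A2)}. Suppose that $\alpha>r$, or that $\alpha=r$, $V_n\to\infty$ and {\rm(S)} holds.
\begin{enumerate}
\item[\rm(i)] If $\alpha>r$, then $0<\Capa(\mathcal K)<\infty$ almost surely and
$$
b_n^{\,r}\Big(v_n,\ \Var(\bar Y_n\mid T)\Big)\overset d\longrightarrow c_\gamma\Big(\frac1{\Capa(\mathcal K)},\ \En(m)\Big).
$$
If $\alpha=r$, then $nv_n/V_n$ and $n\Var(\bar Y_n\mid T)/V_n$ both tend in probability to $2c_\gamma/\Gamma(1+r)$.
\item[\rm(ii)] $\Var(\widehat\mu_n\mid T)/v_n\overset P\to1$. The conditional law of $N_n=(\widehat\mu_n-\mu)/\sqrt{v_n}$ given $T$ converges weakly to $\mathcal N(0,1)$, in probability.
\item[\rm(iii)] If {\rm(A2)} holds and $\sigma>0$, then
$$
\mathcal R_n/v_n\overset P\longrightarrow1 ,
$$
so that $\widehat\mu_n$ is asymptotically minimax among all estimators. Moreover, if $p_{n,\mu}$ is the conditional density of $Y=(Y_1,\dots,Y_n)$ given $T$, then for every $\theta$, under the value $\mu$,
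$$
\log\frac{p_{n,\mu+\theta\sqrt{v_n}}(Y)}{p_{n,\mu}(Y)}=\theta N_n-\frac{\theta^2}2+o_P(1).
$$
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:eff}
Under the assumptions of Theorem~\ref{thm:main}{\rm(iii)}, the efficiency of the sample mean satisfies
$$
\frac{\mathcal R_n}{\Var(\bar Y_n\mid T)}\overset d\longrightarrow
\begin{cases}
1,&\text{if }\alpha=1-2d,\\[0.2cm]
\big(\En(m)\,\Capa(\mathcal K)\big)^{-1},&\text{if }1-2d<\alpha<1,\\[0.2cm]
\dfrac{\pi d(1+2d)\,\Gamma(2-2d)}{\sin(\pi d)\,\Gamma^2(1-d)},&\text{if }\alpha=1.
\end{cases}
$$
In the middle case the limit lies in $(0,1)$ almost surely, and it is below any given $\epsilon>0$ with positive probability.
\end{cor}

The last constant is Adenstedt's, but here it is an efficiency relative to all estimators. The next theorem shows that none of the conditions $\E(\Delta_1)=\infty$, $V_n\to\infty$ and $\sigma>0$ can simply be dropped.

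\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[\rm(i)] Let $a=\bar a$, $\E L_1^4<\infty$ and $\E L_1^3\ne0$. If {\rm(A1)} holds, or if {\rm(A2)} holds and $V_n$ is bounded, then $P(\mathcal R_n\le(1-c)v_n)\to1$ for some $c>0$.
\item[\rm(ii)] Let $L$ be a compensated Poisson process of rate one, and let $P(\Delta_1=1)>0$. For every $0<d<1/2$ there is a kernel satisfying \eqref{kernel} such that, almost surely, $\mathcal R_n=0$ for all large $n$.
\end{enumerate}
\end{thm}

The link between the BLUE and energy minimization is well known; see for example \citet{PZ20}. The two limits in Theorem~\ref{thm:main}(i) are analogous to those for the capacity of the range of simple random walk in dimensions three and four \citep{Ch17,ASS19}. In that setting the kernel is a Green function, whereas $\gamma$ need not obey any maximum principle.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each assertion can be expressed through the law of a function of $T$, such as a conditional variance or a conditional probability. We may therefore use Skorokhod's representation and assume that \eqref{fclt} holds almost surely. By the subsequence criterion, we may also assume that countably many given convergences in probability hold almost surely. We then argue for a fixed realization of the times.

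Put $(s_n,\Theta)=(b_n^{-r},1/\Capa(\mathcal K))$ if $\alpha>r$, and $(s_n,\Theta)=(V_n/n,\,2/\Gamma(1+r))$ if $\alpha=r$. In both cases $ns_n\to\infty$. The proof rests on three claims. The first is
\begin{equation}\label{lower}
\liminf v_n/s_n\ge c_\gamma\Theta .
\end{equation}
The second is that for every $\epsilon>0$ there are probability vectors $w=w(n,\epsilon)$, not depending on the kernel, with
\begin{equation}\label{upper}
\max_iw_i=O(1/n),\qquad\limsup w'\Sigma_nw/s_n\le(1+\epsilon)c_\gamma\Theta .
\end{equation}
The third is that for every $K$, with $l_n=n$ under (A2) and $l_n=1$ under (A1),
\begin{equation}\label{spread}
\sup_{|E|\le Kl_n}\int_E\Big(\frac1n\sum_{i=1}^n|a(T_i-s)|\Big)^2ds=o(s_n).
\end{equation}
We prove the claims here for $\alpha>r$, together with the limit of $\Var(\bar Y_n\mid T)$. The case $\alpha=r$ is completed in Subsection~\ref{sec:boundary}.

\medskip\noindent{\bf Proof of \eqref{lower}.}
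The following deterministic lemma replaces arbitrary signed weights by a smooth measure.

\begin{lem}\label{lem:smooth}
Assume \eqref{kernel} and let $M,\epsilon>0$. For all large $b$ the following holds. If $n\le Mb$, $t_1,\dots,t_n\in[0,Mb]$ are distinct and $\sum w_i=1$, then there is a signed measure $\lambda$ of total mass one, with a bounded density supported in $\bigcup_i[t_i/b-\epsilon,t_i/b+\epsilon]$, such that
$$
c_\gamma\En(\lambda)\le(1+\epsilon)\,b^r\sum_{i,j}w_iw_j\gamma(t_i-t_j).
$$
\end{lem}

By \eqref{fclt}, the points $T_i/b_n$ eventually lie in the closed $\epsilon$-neighbourhood $\mathcal K^\epsilon$ of $\mathcal K$. Also $n/b_n$ is bounded. The lemma and (P1) give, for large $n$,
$$
(1+\epsilon)\,b_n^{\,r}v_n\ge c_\gamma/\Capa(\mathcal K^{2\epsilon}).
$$
Letting $\epsilon\to0$ proves \eqref{lower}.

\medskip\noindent{\bf Proof of \eqref{upper}.}
For a probability density $\phi$ on $[0,1]$, let $m_\phi$ be the image of $\phi(t)dt$ under $B$. We need two lemmas. The first is essentially contained in \citet{OP24}.

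\begin{lem}\label{lem:renewal}
Assume {\rm(A1)} or {\rm(A2)}. Then $\E(1+T_k)^{-p}\le C_pb_k^{-p}$ for every $p>0$. If $g$ is bounded, even and $g(t)\sim t^{-r}$ at infinity, then $\E g(T_k)\sim\kappa b_k^{-r}$ with $\kappa=\Gamma(r/\alpha)/(\alpha\Gamma(r))$. If moreover $\alpha>r$ and \eqref{fclt} holds almost surely, then
$$
b_n^{\,r}\,g(T_{\lceil nt\rceil}-T_{\lceil ns\rceil})\to|B_t-B_s|^{-r}\qquad\text{in }L^1(\Omega\times[0,1]^2).
$$
\end{lem}

In particular $\En(m)<\infty$, so $\Capa(\mathcal K)>0$.

\begin{lem}\label{lem:approx}
If $r<\alpha\le1$, then almost surely $\inf_\phi\En(m_\phi)=1/\Capa(\mathcal K)$, where the infimum is over bounded probability densities on $[0,1]$.
\end{lem}

We may assume that the last convergence in Lemma~\ref{lem:renewal}, for $g=\gamma/c_\gamma$, holds almost surely in $L^1([0,1]^2)$. Then, simultaneously for all bounded densities $\phi$, the weights $w_i=\int_{(i-1)/n}^{i/n}\phi$ satisfy $b_n^{\,r}w'\Sigma_nw\to c_\gamma\En(m_\phi)$. Lemma~\ref{lem:approx} now gives \eqref{upper}, and $\phi=1$ gives the limit of $\Var(\bar Y_n\mid T)$.

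\medskip\noindent{\bf Proof of \eqref{spread}.}
Fix $\eta>0$. For large $n$, $|a|\le|a|\one_{[0,\eta b_n]}+C(\eta b_n)^{d-1}$. The constant term contributes $O(l_nb_n^{-1-r})=o(s_n)$, because $l_n=o(b_n)$. The kernel $|a|$ also satisfies \eqref{kernel}, so the first term contributes at most
$$
\frac C{n^2}\sum_{i,j}(1+|T_i-T_j|)^{-r}\one_{\{|T_i-T_j|\le\eta b_n\}}.
$$
By Lemma~\ref{lem:renewal}, after division by $s_n$ this has upper limit at most $C\iint|B_t-B_s|^{-r}\one_{\{|B_t-B_s|\le\eta\}}ds\,dt$, which tends to $0$ with $\eta$.

\medskip\noindent{\bf End of the proof.}
Claims \eqref{lower} and \eqref{upper} give $v_n/s_n\to c_\gamma\Theta$, and (i) follows. Write $\psi_w=\sum w_ia(T_i-\cdot)$ and let $w^*=v_n\Sigma_n^{-1}\one$ be the weights of the BLUE. Whenever $\sum w_i=1$,
\begin{equation}\label{pyth}
\|\psi_w-\psi_{w^*}\|_2^2=(w-w^*)'\Sigma_n(w-w^*)=w'\Sigma_nw-v_n .
\end{equation}
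Apply this to the weights in \eqref{upper}, use \eqref{spread}, and let $\epsilon\to0$. For $\psi_n=\psi_{w^*}/\sqrt{v_n}$ we obtain
\begin{equation}\label{blueL}
\sup_{|E|\le Kl_n}\int_E\psi_n^2\to0 .
\end{equation}

\begin{lem}\label{lem:ref}
The density $\bar f$ satisfies {\rm(S)} and $\bar f(\xi)\ge c/(1+\xi^2)$. The weights $\widehat w_i$ are nonnegative.
\end{lem}

The claims therefore hold for $\bar a$ as well, and $v_n/\bar v_n\to c^2(d)$. Put $\|x\|_0^2=\sum x_ix_je^{-|T_i-T_j|}$. The lower bound on $\bar f$ gives $\|x\|_0^2\le Cx'\bar\Sigma_nx$. So for the weights in \eqref{upper}, identity \eqref{pyth} for $\bar a$ gives $\|\widehat w-w\|_0^2\le C(\epsilon+o(1))\bar v_n$. Also $\|w\|_0^2=O(n^{-2}\|\one\|_0^2)=o(s_n)$, since $\E\|\one\|_0^2=O(n)$. Hence $\|\widehat w\|_0^2=o(s_n)$.

By \eqref{cov}, $\gamma(t)\le(c^2(d)+\epsilon)\bar\gamma(t)+C_\epsilon e^{-|t|}$. As $\widehat w\ge0$,
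$$
\widehat w'\Sigma_n\widehat w\le(c^2(d)+\epsilon)\bar v_n+o(s_n).
$$
Thus $\Var(\widehat\mu_n\mid T)/v_n\to1$. By \eqref{pyth}, $N_n-\int\psi_n\,dL\to0$ in conditional mean square. Now \eqref{blueL} and the central limit theorem recalled after Proposition~\ref{prop:fisher} prove (ii).

For (iii), apply Proposition~\ref{prop:fisher} with $u=\Sigma_n^{-1/2}(a(T_i-\cdot))_{i\le n}$ and $\be=\sqrt{v_n}\,\Sigma_n^{-1/2}\one$. Then $\be\cdot u=\psi_n$ and
$$
\Sigma_n^{-1/2}Y=Z+\mu v_n^{-1/2}\be .
$$
Under (A2), \eqref{blueL} is condition \eqref{lindeberg}. The expansion of the likelihood follows from \eqref{lan0}. The Fisher information about $\mu$ is $J/v_n$. By the van Trees inequality \citep{GL95}, the Bayes risk under a smooth compactly supported prior with Fisher information $I$ is at least $(J/v_n+I)^{-1}$. Dilating the prior makes $I$ arbitrarily small. Hence $v_n/J\le\mathcal R_n\le v_n$, and $J\to1$.
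\end{proof}

\section{Technical proofs}\label{sec:tech}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}\label{sec:boundary}

Let $\alpha=r$, $V_n\to\infty$, and assume (S). Then $\kappa=1/\Gamma(1+r)$. By Karamata's theorem, $V_n$ is slowly varying and $kb_k^{-r}=o(V_k)$. Put $g(t)=(1+|t|)^{-r}$ and $g_k=\E g(T_k)\sim\kappa b_k^{-r}$. We first note that
\begin{equation}\label{wlln}
\frac1{V_N}\sum_{k=1}^Ng(T_k)\overset{L^2}{\longrightarrow}\kappa .
\end{equation}
The mean converges to $\kappa$. The second moment of the sum is at most $2\sum_{k\le N}\sum_{0\le l\le N}\E[g(T_k)g(T_{k+l})]$. For $l>k$ we use $g(T_{k+l})\le g(T_{k+l}-T_k)$, and these terms total at most $(\sum_{k\le N}g_k)^2$. For $l\le k$ we use $g(T_{k+l})\le g(T_k)$, and these terms total $O(\sum_{k\le N}kb_k^{-2r})=o(V_N^2)$. This proves \eqref{wlln}.

\medskip\noindent{\bf Proof of \eqref{lower}.}
Let $f_\infty(\xi)=c_f|\xi|^{-2d}$ be the spectral density of $c_\gamma|t|^{-r}$ in the sense of distributions. Then $c_\gamma\En(\lambda)=\int|\widehat\lambda|^2f_\infty$ when $\lambda$ has a smooth compactly supported density. By \eqref{cov} and dominated convergence, $b^r\gamma(b\,\cdot)\to c_\gamma|\cdot|^{-r}$ as tempered distributions. Hence, for every kernel satisfying \eqref{kernel},
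\begin{equation}\label{vague}
f_b(\xi)\,d\xi\to f_\infty(\xi)\,d\xi\quad\text{vaguely as }b\to\infty,\qquad\text{where }f_b(\xi)=b^{-2d}f(\xi/b).
\end{equation}
In particular the limit in (S) is $c_f$.

Fix $\epsilon>0$. By (S), a sufficiently wide dilation $\chi$ of a smooth compactly supported probability density satisfies $|\widehat\chi|^2f_\infty\le(1+\epsilon)f$. Let its support lie in $[-R,R]$, with $R\ge1$, and put $F_n=\bigcup_{i\le n}[T_i-R,T_i+R]$. Applying (P1) to $\chi*\sum w_i^*\delta_{T_i}$ gives $(1+\epsilon)v_n\ge c_\gamma/\Capa(F_n)$. It remains to prove that
\begin{equation}\label{sharpcap}
\Capa(F_n)\le(1+o_P(1))\frac n{2\kappa V_n}.
\end{equation}

We begin with a bound of the right order. Define $q_1,q_2,\dots$ recursively by
\begin{equation}\label{greedy}
\sum_{i\le k}q_i\,g(T_k-T_i)=1,\qquad k\ge1 .
\end{equation}
Since $g(0)=1$ and $g$ decreases on $\R^+$, induction gives $0\le q_k\le1$. Moreover $q_k$ is measurable with respect to $\mathcal F_k=\sigma(\Delta_1,\dots,\Delta_k)$. The potential of $\sum_{i\le H}q_i\delta_{T_i}$ is at least $R^{-r}$ on $F_H$, so $\Capa(F_H)\le R^r\sum_{i\le H}q_i$ by (P2). Summing the first $2H$ identities \eqref{greedy} gives, for $k\le H$,
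$$
\sum_{i=k}^Hq_i\sum_{h=1}^Hg(T_{i+h}-T_i)\le2H .
$$
The inner sum is independent of $\mathcal F_i$, so $\E(\sum_{i=k}^Hq_i\mid\mathcal F_k)\le CH/V_H$. Using this twice in $(\sum q_i)^2\le2\sum_kq_k\sum_{i\ge k}q_i$, we obtain
\begin{equation}\label{crude}
\E\,\Capa^2(F_H)\le C(H/V_H)^2 .
\end{equation}

To get the constant we use the concentration of the potential of the counting measure, as is done for random walk in four dimensions \citep[Chapter 3]{Law91}. Fix $0<\eta<1/3$. Choose integers $H$ and $N$ with $V_H\sim\eta V_n$, $V_N\sim V_n$ and $N=o(n)$. Then $H\to\infty$ and $H=o(N)$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $H$, the last one possibly shorter. Call a block \emph{good} if the potential of $\sum_{i\le n}\delta_{T_i}$ is at least $2\kappa(1-3\eta)V_n$ on the corresponding part of $F_n$.

Consider a block at distance more than $N$ from both $1$ and $n$, and let $D$ be the time that it spans. On its part of $F_n$ the potential is at least
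$$
\sum_{k\le N}(R+D+T_k')^{-r}+\sum_{k\le N}(R+D+T_k'')^{-r},
$$
where $T'$ and $T''$ are the renewal sequences formed by the gaps after and before the block. If $R+D\le\eta T'_{KH}$, the first sum is at least $(1+\eta)^{-1}\sum_{KH<k\le N}g(T'_k)$. By \eqref{wlln} and slow variation, this equals $(1+\eta)^{-1}(1-\eta+o_P(1))\kappa V_n$ for each fixed integer $K$. By \eqref{fclt}, the probability that $R+D>\eta T'_{KH}$ tends to zero when $n\to\infty$ and then $K\to\infty$. The second sum is treated in the same way. So these blocks are good with probability tending to one uniformly. The remaining blocks are a vanishing fraction of all blocks.

By (P2), the good part of $F_n$ has capacity at most $n/(2\kappa(1-3\eta)V_n)$. By subadditivity, \eqref{crude} and Cauchy--Schwarz, the rest has expected capacity $o(n/H)\,H/V_H=o(n/V_n)$. Letting $\eta\to0$ proves \eqref{sharpcap}.

\medskip\noindent{\bf Proof of \eqref{upper}.}
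By Lemma~\ref{lem:renewal}, $\E\Var(\bar Y_n\mid T)\sim2c_\gamma\kappa s_n$. By \eqref{lower}, $\Var(\bar Y_n\mid T)\ge v_n\ge(2c_\gamma\kappa-o_P(1))s_n$. Together these give $\Var(\bar Y_n\mid T)/s_n\to2c_\gamma\kappa$ in $L^1$. So we can take $w_i=1/n$.

\medskip\noindent{\bf Proof of \eqref{spread}.}
For some $t_0$, $|a|\le|a|\one_{[0,t_0]}+C\bar a$. The squared $L^2$ norm of $\sum_i(|a|\one_{[0,t_0]})(T_i-\cdot)$ is at most $C\sum_{i,j}e^{-|T_i-T_j|}=O_P(n)$.

Let $\Psi=\sum_{i\le n}\bar a(T_i-\cdot)$. If $T_k$ is the first observation time in $[s,\infty)$, then
$$
\Psi(s)\le(1+T_k-s)^{-d/2}\zeta_k,\qquad\zeta_k=\sum_{i=k}^n(1+T_i-T_k)^{3d/2-1}.
$$
Since $1-3d/2>\alpha$, Lemma~\ref{lem:renewal} and Minkowski's inequality bound every moment of $\zeta_k$, uniformly in $k$ and $n$. Therefore
$$
\int_E\Psi^2\le|E|+\int\Psi^{4/d}\le|E|+\sum_{k\le n}\zeta_k^{4/d}.
$$
The left-hand side of \eqref{spread} is thus $O_P(1/n)=o_P(s_n)$. \qed

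\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent{\bf Part (i).}
Here $\widehat\mu_n$ is the BLUE, and we improve it by a control variate. For a small $\eta\in(0,1)$ let $\mathcal I=\{2\le k\le n:\eta\le\Delta_k\le1/\eta\}$ and
$$
Q=\sum_{k\in\mathcal I}\Big[(Y_k-Y_{k-1})^2-\E\big((Y_k-Y_{k-1})^2\mid T\big)\Big].
$$
This statistic does not depend on $\mu$. Subtracting the best multiple of $Q$ from $\widehat\mu_n$ gives
\begin{equation}\label{control}
\mathcal R_n\le v_n-\Cov^2(\widehat\mu_n,Q\mid T)/\Var(Q\mid T).
\end{equation}

Put $h_k=\bar a(T_k-\cdot)-\bar a(T_{k-1}-\cdot)$. For $k\in\mathcal I$ we have $|h_k(s)|\le C(1+|T_k-s|)^{d-2}$, and the times $T_k$ are $\eta$-separated. So $\|h_k\|_1$ and $\sum_{k\in\mathcal I}|h_k|$ are bounded, and
$$
\Var(Q\mid T)=2\sum_{k,l\in\mathcal I}\langle h_k,h_l\rangle^2+(\E L_1^4-3)\int\Big(\sum_{k\in\mathcal I}h_k^2\Big)^2\le Cn .
$$
The covariance in \eqref{control} is $\E(L_1^3)\sum_{k\in\mathcal I}\int\psi_{\widehat w}h_k^2$, and $\psi_{\widehat w}\ge0$ by Lemma~\ref{lem:ref}. Keeping only the interval $(T_k-\eta,T_k]$ in the $k$th integral gives
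$$
|\Cov(\widehat\mu_n,Q\mid T)|\ge c\,\Omega_n,\qquad\Omega_n=\sum_i\widehat w_i\sum_{k\in\mathcal I,\,k\le i}\bar a(T_i-T_k).
$$
It suffices to show that $\Omega_n^2\ge c\,nv_n$. All inequalities below hold with probability tending to one.

Suppose that $V_n$ is bounded. Then $\sum_k\E\gamma(T_k)<\infty$, and the ergodic theorem gives
$$
nv_n\le\frac2n\sum_{k\le n}\sum_{i\ge k}\gamma(T_i-T_k)\le C .
$$
Since $\gamma>0$ and $\widehat w\ge0$, we have $\gamma(0)\sum\widehat w_i^2\le v_n\le C/n$. If $\eta$ is small, Cauchy--Schwarz and the law of large numbers give $\sum_{i\notin\mathcal I}\widehat w_i\le1/2$. Hence $\Omega_n\ge1/2$, as required.

Under (A1), Theorem~\ref{thm:main}(i) gives $v_n\le Cn^{-r}$. As $\gamma$ is positive and decreasing on $\R^+$, we have $\gamma(T_{[\eta n]})(\sum_{i\le\eta n}\widehat w_i)^2\le v_n$. So $\sum_{i\le\eta n}\widehat w_i\le1/2$ if $\eta$ is small. For $i>\eta n$, the inner sum in $\Omega_n$ has at least $cn$ terms, each at least $\bar a(T_n)\ge cn^{d-1}$. Hence $\Omega_n^2\ge cn^{2d}\ge c\,nv_n$.

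\medskip\noindent{\bf Part (ii).}
We take $a(t)=a_j$ on $[j,j+1)$, with $a_{-1}=0$. Then
$$
X_t=\sum_{j\ge0}a_j\xi_j,\qquad X_t-X_{t-1}=\sum_{j\ge0}(a_j-a_{j-1})\xi_j,
$$
where the variables $\xi_j=L_{t-j}-L_{t-j-1}$ are orthonormal and integer-valued.

Start from $a_j=(1+j)^{d-1}$ and modify finitely many terms at each step. At step $k$ choose a large integer $M$ and put $\lambda_k=M^{5/4-d}$. Change $a_0,\dots,a_M$ in turn, each by at most $2/\lambda_k$, so that
$$
z_{k,j}=\lambda_k(a_j-a_{j-1})-2^{-k}a_j
$$
is an integer for $0\le j\le M$. If $a_M$ has been changed by $\delta$, add $\delta(2-j/M)_+$ to $a_j$ for $j>M$. Then $\sum_{j>M}z_{k,j}^2=O(M^{-1/2}+M^{-r})$. The change in $a_j$ is $O(M^{-1/4})(1+j)^{d-1}$ uniformly in $j$, so it is also $O(M^{-1/4})$ in $\ell^2$.

Let the successive values of $M$ grow fast enough. Then the limiting sequence satisfies $a_j\sim(1+j)^{d-1}$, and for every $k$ the corresponding sequence $(z_{k,j})_j$ lies within $4^{-k}$, in $\ell^2$, of a finitely supported integer sequence. Thus $\lambda_k(X_t-X_{t-1})-2^{-k}X_t$ is an integer plus an error of $L^2$ norm at most $4^{-k}$. Let $\langle x\rangle\in[-1/2,1/2)$ denote $x$ modulo one. It follows that
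$$
X_t=\lim_{k\to\infty}2^k\big\langle\lambda_k(X_t-X_{t-1})\big\rangle\qquad\text{almost surely.}
$$
As soon as $\Delta_i=1$ for some $2\le i\le n$, the difference $Y_i-Y_{i-1}$ determines $X_{T_i}$, and hence $\mu=Y_i-X_{T_i}$. \qed

\subsection{Proofs of the lemmas and of the corollary}

\noindent{\bf Proof of Lemma~\ref{lem:smooth}.}
Put $W(z)=\sum w_ie^{izt_i/b}$. The construction is linear in $w$, so we rescale $w$ and assume that
$$
b^r\sum w_iw_j\gamma(t_i-t_j)=\int|W|^2f_b=1 ,
$$
with $f_b$ as in \eqref{vague}. We seek $\lambda$ with total mass $\sum w_i$ and $c_\gamma\En(\lambda)\le1+\epsilon$.

At moderate frequencies we control $W$ through the logarithmic integral of $f$, in the spirit of \citet{MNT91}. At high frequencies we use Tur\'an's inequality \citep{Na94}: there is an absolute constant $C_0\ge1$ such that, for every sum $W$ of $n$ exponentials with real frequencies and all intervals $I'\subset I$,
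\begin{equation}\label{turan}
\sup_I|W|\le\big(C_0|I|/|I'|\big)^{n}\sup_{I'}|W| .
\end{equation}
Set $A_0=2C_0M/\epsilon$. Constants below depend only on $a$, $M$ and $\epsilon$.

Let $P_y(x)=y/(\pi(x^2+y^2))$. Since $a$ is causal, $\widehat a$ belongs to the Hardy space $H^2$, and so
$$
\int P_\Lambda\log|\widehat a|\ge\log\Big|\int_0^\infty e^{-\Lambda t}a(t)\,dt\Big| .
$$
The last integral is equivalent to $c(d)\Gamma(d)\Lambda^{-d}$ as $\Lambda\to0$. Also
$$
\int P_\Lambda f=\frac1{2\pi}\int e^{-\Lambda|t|}\gamma(t)\,dt\le C\Lambda^{-2d}.
$$
Since $\log^+x\le x$, it follows that $\int P_\Lambda\log^-(\Lambda^{2d}f)\le C$ for small $\Lambda$. By comparison of Poisson kernels this extends to all $\Lambda\le A_0$. After rescaling,
\begin{equation}\label{szego}
\int P_\Lambda\log^-(\Lambda^{2d}f_b)\le C,\qquad0<\Lambda\le A_0b .
\end{equation}

Let $1\le\Lambda\le A_0b$ and $y=\sqrt\Lambda$. The function $W$ is bounded in the upper half-plane, and $e^{-iMz}W(z)$ is bounded in the lower one. Therefore
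$$
\log|W(x\pm iy)|^2\le2My+\int P_y(x-\xi)\Big[\log\big(\Lambda^{2d}|W|^2f_b\big)+\log^-(\Lambda^{2d}f_b)\Big](\xi)\,d\xi .
$$
By Jensen's inequality, the first term in the bracket contributes at most $\log(\Lambda^{2d}/y)\le Cy$. For the second we use \eqref{szego} and
$$
P_y(x-\xi)\le\frac{3\Lambda^2+2x^2}{y\Lambda}\,P_\Lambda(\xi).
$$
We obtain $\log|W(x\pm iy)|\le C_1y(1+x^2/\Lambda^2)$ for all real $x$. The maximum principle for $W(z)\exp(-C_1yz^2/\Lambda^2)$ in the strip $|{\rm Im}\,z|\le y$ now gives
\begin{equation}\label{growth}
|W(z)|\le\exp\big(3C_1\sqrt\Lambda\big),\qquad|{\rm Re}\,z|\le\Lambda,\quad|{\rm Im}\,z|\le1 .
\end{equation}
Together with \eqref{turan}, this shows that for all real $x$,
$$
|W(x)|\le\max\Big(1,\frac{C_0|x|}{A_0b}\Big)^n\exp\big(C\sqrt{1+|x|}\big).
$$

Let $\chi_0$ be a probability density on $[-\epsilon/2,\epsilon/2]$ with $|\widehat\chi_0(x)|\le C\exp(-|x|^{2/3})$. For instance, take the convolution of the uniform densities on $[-ck^{-4/3},ck^{-4/3}]$, $k\ge1$. Let $\chi$ be the convolution of $\chi_0$ with $n$ uniform densities on $[-\epsilon/(2n),\epsilon/(2n)]$, and put $\lambda=\chi*\sum w_i\delta_{t_i/b}$. This measure has the required support and mass. Since $2n/\epsilon\le A_0b/C_0$, the $n$ uniform factors cancel the $n$th power above, and
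$$
|\widehat\lambda(x)|=|W(x)\widehat\chi(x)|\le C\exp\big(C\sqrt{1+|x|}-|x|^{2/3}\big).
$$
So there is $A$, independent of $b$, $w$ and the points, such that $\int_{|x|>A}|\widehat\lambda|^2f_\infty\le\epsilon/2$.

On $[-A,A]$ we have $|\widehat\lambda|\le|W|$. By \eqref{growth} and Cauchy's estimates, the functions $|W|^2$ are uniformly bounded and equicontinuous there. Hence \eqref{vague} gives, uniformly for large $b$,
$$
\int_{-A}^A|W|^2f_\infty\le\int_{-A}^A|W|^2f_b+\frac\epsilon2\le1+\frac\epsilon2 .
$$
Thus $c_\gamma\En(\lambda)\le1+\epsilon$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:renewal}.}
We have
$$
\E(1+T_k)^{-p}=\frac1{\Gamma(p)}\int_0^\infty\lambda^{p-1}e^{-\lambda-k\Phi(\lambda)}d\lambda .
$$
Potter's bounds give $k\Phi(\lambda)\ge c(\lambda b_k)^{\alpha/2}$ for $1/b_k\le\lambda\le1$, and the range $\lambda>1$ contributes at most $e^{-k\Phi(1)}$. This proves the moment bound. It makes $b_k^{\,r}g(T_k)$ uniformly integrable, so its mean tends to $\E B_1^{-r}=\Gamma(r)^{-1}\int_0^\infty\lambda^{r-1}e^{-\lambda^\alpha}d\lambda=\kappa$.

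The last convergence holds almost everywhere by \eqref{fclt}. If $1<p<\alpha/r$, the integral of the $p$th power of the absolute value of its left-hand side is at most
$$
Cn^{-1}b_n^{\,pr}\Big(1+\sum_{k\le n}b_k^{-pr}\Big).
$$
This is bounded by Karamata's theorem, and convergence in $L^1$ follows. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:approx}.}
Truncation and renormalization show that unbounded densities may also be used. If $\alpha=1$, the equilibrium measure of $[0,1]$ is the beta law with density proportional to $(x(1-x))^{-d}$ \citep[Chapter II]{La72}, and there is nothing more to prove. Let $\alpha<1$ and let $\nu$ be the equilibrium measure of $\mathcal K$. We move its mass onto short time intervals on which $B$ behaves typically.

For a dyadic interval $J=[s,t]\subset[0,1]$ put $I_J=[B_s,B_t]$ and
$$
D_J=\frac{|I_J|}{|J|^{1/\alpha}},\qquad U_J=|J|^{r/\alpha-1}\sup_x\int_J|x-B_u|^{-r}du,\qquad C_J=\frac{\Capa\big(\overline{B(J)}\big)}{|J|^{r/\alpha}} .
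$$
This triple depends only on the increments of $B$ on $J$, and its law does not depend on $J$. We have $\E D_J^p<\infty$ for $p<\alpha$. The variable $C_J$ has all moments, because $\mathcal K$ is covered by at most $C(1+\sum_{u\le1}\min(1,B_u-B_{u-}))$ unit intervals.

Also $U_J<\infty$ almost surely. To see this, fix $1/\alpha<\beta<1/r$. Since $B_1$ has all negative moments, the Borel--Cantelli lemma on dyadic intervals gives $B_t-B_s\ge c(t-s)^\beta$ for all $s<t$ in $[0,1]$, with a random $c>0$. Hence for every $x$ there is $t_x\in[0,1]$ such that
\begin{equation}\label{holder}
|x-B_u|\ge c|u-t_x|^\beta,\qquad0\le u\le1 .
\end{equation}

Call $J$ \emph{good} if $D_J\le A$ and one of its two halves, denoted $J^*$, has $U_{J^*}\le A$. Choose
$$
\alpha-r<p<\alpha,\qquad2^{-p/\alpha}<q<2^{r/\alpha-1},\qquad K=2\E B_1^p .
$$
Let $J^+$ be the parent of $J$ and $J'$ its sibling. Then $D_{J^+}^p\le2^{-p/\alpha}(D_J^p+D_{J'}^p)$. Write $\E_J$ for expectation given the increments on $J$. By Markov's inequality,
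\begin{align*}
\E_J\big[(D_{J^+}^p+K)\one_{\{J^+\text{ not good}\}}\big]
&\le(2^{-p/\alpha}+KA^{-p})(D_J^p+K/2)+K\,P(U_{J'}>A)\\
&\le q\,(D_J^p+K),
\end{align*}
once $A$ is fixed large enough.

Fix $l$, and let $\mathcal B_k$, $k>l$, be the family of intervals of length $2^{-k}$ that have no good strict ancestor of length at most $2^{-l}$. Iterating the last bound along the ancestors, and using $\E[C_J(D_J^p+K)]<\infty$, we get
$$
\E\sum_{J\in\mathcal B_k}\Capa\big(\overline{B(J)}\big)\le C\,2^{k(1-r/\alpha)}q^{k-l}.
$$
This is summable in $k$, so the sum on the left tends to zero almost surely. For a compact set $F$,
$$
\nu^2(F)/\Capa(F)\le\En(\nu|_F)\le\nu(F)/\Capa(\mathcal K),
$$
and so $\nu(F)\le\Capa(F)/\Capa(\mathcal K)$. Let $\mathcal J_l$ be the family of maximal good intervals of length at most $2^{-l}$. It follows that the intervals $I_J$, $J\in\mathcal J_l$, carry all the mass of $\nu$. Their interiors are disjoint and $\nu$ has no atoms. Therefore
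$$
\phi_l=\sum_{J\in\mathcal J_l}\nu(I_J)\,|J^*|^{-1}\one_{J^*}
$$
is a probability density.

Let $m_J$ be the image under $B$ of the uniform law on $J^*$. For good $J$ it is carried by $I_J$, and its potential is at most $A|J^*|^{-r/\alpha}\le C|I_J|^{-r}$ everywhere. For $J_1,J_2\in\mathcal J_l$, $x\in I_{J_1}$ and $y\in I_{J_2}$, let $k_l(x,y)$ be the mutual energy of $m_{J_1}$ and $m_{J_2}$. Then
$$
k_l(x,y)\le C\max\big(|I_{J_1}|,|I_{J_2}|,{\rm dist}(I_{J_1},I_{J_2})\big)^{-r}\le C|x-y|^{-r}.
$$
Since $|I_J|\le A2^{-l/\alpha}$, we also have $k_l(x,y)\to|x-y|^{-r}$ for $\nu\otimes\nu$-almost all $(x,y)$. By dominated convergence, $\En(m_{\phi_l})=\iint k_l\,d\nu\,d\nu\to\En(\nu)$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:ref}.}
For $t\ge0$,
$$
\bar a(t)=\frac1{\Gamma(1-d)}\int_0^\infty e^{-tx}x^{-d}e^{-x}dx .
$$
Taking Fourier transforms and substituting $x=|\xi|y$ shows that $|\xi|^{2d}\bar f(\xi)$ converges as $\xi\to0$. The same formula gives $\bar\gamma(t)=\int e^{-x|t|}\omega(dx)$ for a finite positive measure $\omega$ on $(0,\infty)$. Thus
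$$
\bar f(\xi)=\frac1\pi\int\frac x{x^2+\xi^2}\,\omega(dx)\ge\frac c{1+\xi^2}.
$$

This formula shows that $\bar f$ is a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function \citep[Theorem 7.3]{SSV12}. Since $\bar f(0+)=\infty$, the function $1/\bar f$ is the exponent of a subordinated Brownian motion:
$$
1/\bar f(\xi)=\beta\xi^2+\int(1-\cos\xi x)\,\Pi_0(dx),\qquad\beta\ge0,\quad\Pi_0\ge0 .
$$
For $h(t)=\int e^{i\xi t}\widetilde h(\xi)d\xi$ with $\widetilde h$ integrable, put $\mathcal D(h)=\int|\widetilde h|^2/\bar f$. By Plancherel's theorem,
$$
2\pi\mathcal D(h)=\beta\|h'\|_2^2+\frac12\int\|h(\cdot+x)-h\|_2^2\,\Pi_0(dx),
$$
so truncation does not increase $\mathcal D$.

Let $w$ minimize $w'\bar\Sigma_nw$ over probability vectors, with minimum $v$, and let $h=\sum w_i\bar\gamma(\cdot-T_i)$. Then $\mathcal D(h)=v$, and minimality gives $h(T_i)\ge v$ for all $i$. The function $(h-v)_+$ is Lipschitz with compact support, so $\min(h,v)$ also has an integrable transform. By Cauchy--Schwarz,
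$$
v^2=\Big(\sum_i\widehat w_i\min(h,v)(T_i)\Big)^2\le\bar v_n\,\mathcal D(\min(h,v))\le\bar v_nv .
$$
Hence $v=\bar v_n$. By uniqueness of the minimizer, $\widehat w=w\ge0$. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:eff}.}
The convergence follows from parts (i) and (iii) of Theorem~\ref{thm:main}. For $\alpha=1$ we have $\En(m)=1/(d(1+2d))$, and evaluating the potential of the beta law at $0$ gives
$$
\frac1{\Capa([0,1])}=\frac{\pi\,\Gamma(2-2d)}{\sin(\pi d)\,\Gamma^2(1-d)} .
$$

Let $r<\alpha<1$. By \eqref{holder} and uniform integrability, the potential $U$ of $m$ is continuous. If $\En(m)\Capa(\mathcal K)=1$, then $m$ is the equilibrium measure, so $U$ is constant on the support of $m$. In particular $U(B_{\tau-})=U(0)$, where $\tau$ is the time of the largest jump. Given $\tau$ and all the other jumps, the size $x$ of this jump has a continuous law. As a function of $x$, the difference $U(B_{\tau-})-U(0)$ equals a constant plus
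$$
\int_\tau^1\Big[(x+B_t-B_\tau)^{-r}-(x+B_t-B_\tau+B_{\tau-})^{-r}\Big]dt ,
$$
which is strictly decreasing. So the difference vanishes with probability zero.

Finally,
$$
\En(m)\,\Capa(\mathcal K)\ge\tfrac14B_{1/2}^{-r}\,\Capa\big(\overline{B([1/2,1])}\big).
$$
The two random factors are independent and positive, and the first is unbounded. \qed

\end{document}
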